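\documentclass[leqno,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Nh}{\widehat N}
\newcommand{\lb}{\bar\ell}

\title{Memory Can Trap the Structured Quasi-Newton\\ Eigensolver at an Excited State}
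\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the structured quasi-Newton method of Hu, Jiang, Lin, Wen and Yuan for the $p$ lowest eigenvectors of a real symmetric matrix $A+B$. The method replaces $B$ by its Nystr\"om approximation on the span of the last two iterates. When $B$ is negative definite and only the last iterate is used, a theorem of Lin and Lindsey gives convergence to the ground state for almost every pair $(A,B)$ and almost every start. It was suggested that the method with memory also converges to a global minimizer. We show that it need not, even with $B$ negative definite and exact subproblem solves. For every even $p$ and all large dimensions $n$, we construct an open set of pairs on which a uniformly random start converges to a strict saddle point with probability $1-e^{-\Omega(n)}$. The norms of $A$, $B$, $B^{-1}$ and the inverse spectral gap are bounded independently of $n$, and the order of the exponent is optimal. Starting from the lowest eigenvectors of $A$ fails as well. The proof constructs an attracting cycle of error directions, along which the memory acts as a delayed feedback that cancels the directions of negative curvature.
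\end{abstract}

\section{Introduction}
Let $A,B\in\R^{n\times n}$ be symmetric and let $C=A+B$. Our subject is the eigenvalue problem
\begin{equation}\label{prob}
\min_{X\in\R^{n\times p}}\ f(X):=\tfrac12\tr(X^\top CX)\quad\mathrm{s.t.}\quad X^\top X=I_p,
\end{equation}
where products with $B$ cost far more than products with $A$. The main example is the linearized Hartree--Fock equation, in which $B$ is the negative definite exchange operator. The span of a global minimizer is called the \emph{ground state}. The other $p$-dimensional invariant subspaces of $C$ are \emph{excited states}.

The adaptively compressed exchange (ACE) method \cite{Lin} replaces $B$ by its Nystr\"om approximation on $\spn\{X^k\}$ and takes the $p$ lowest eigenvectors of the resulting matrix as $X^{k+1}$. Lin and Lindsey \cite[Theorem 1.5 and Remark 1.7]{LL} proved that for almost every pair $(A,B)$ with $B\prec0$, ACE converges to the ground state from almost every start.

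Hu, Jiang, Lin, Wen and Yuan \cite[section 4]{HJLWY} use the larger space $\spn\{X^{k-1},X^k\}$ and add an adaptive regularization. Their method, ASQN, needs no additional products with $B$ per step, and in their experiments it needs several times fewer such products in total than ACE. Their convergence theorem says that the Riemannian gradient tends to zero. They remark that the techniques of \cite{LL} may strengthen this to convergence to a global minimizer. The suggestion is natural, because for $B\prec0$ the ASQN model is an upper bound on $f$ that is at least as tight as the ACE model with the same regularization. To our knowledge the question has not been settled.

\subsection{Our contribution}
We answer the question in the negative, with $B\prec0$ and exact subproblem solves.
\begin{itemize}
\item For every even $p$ and all large $n$, there is an open set of pairs $(A,B)$ on which ASQN converges to an excited state from all but an exponentially small fraction of starts (Theorem \ref{thm:main}). The conditioning of these pairs does not depend on $n$. On almost all of them ACE succeeds with probability one.
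\item On the same pairs ASQN fails from the lowest eigenvectors of $A$, which is the initial guess prescribed in \cite[Algorithm 1]{LL}. The limit can skip any fixed number of eigenvalues.
\item The success probability in these examples is $e^{-\Theta(n)}$, and no smaller order is possible for well-conditioned pairs with $B\prec0$ (Proposition \ref{prop:lower}).
\end{itemize}
The block size is even because our construction adds columns two at a time. We make no claim for odd $p$ or for longer memories.

\subsection{Related work on saddle points}
Many first-order methods avoid strict saddle points from almost every start. This is known for gradient descent and several relatives \cite{Lee}, for the heavy-ball method \cite{OW}, and for Riemannian gradient descent with a modified line search \cite{MB}. The proofs apply a stable manifold theorem to a differentiable iteration map. An example in \cite[Remarks 6 and 12]{MB} sends an open set to a saddle in one step, but it disappears when the step size is perturbed. Our example persists under all small perturbations of the data.

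The stable manifold argument does not apply to ASQN, because the model depends on the span of the last step, however short that step is. A similar lack of smoothness is known for Anderson acceleration \cite{DH}. We therefore follow the directions of the errors, as Akaike did for steepest descent \cite{Ak}. Along a direction of negative curvature, the memory then acts like the delayed feedback of Pyragas \cite{Py}. A constant gain cannot stabilize a scalar multiplier larger than one \cite{Us}, but an alternating gain can, as Schuster and Stemmler observed \cite{SS}. We use their mechanism. The difficulty is that the gains in ASQN cannot be chosen. They come from exact minimization, so the iteration has to lock onto the right periodic pattern by itself.

\subsection{Organization}
Section \ref{sec:method} describes the method and states the main result. Section \ref{sec:local} reduces the local behavior of ASQN to an iteration on directions. Section \ref{sec:cycle} constructs an attracting cycle of this iteration, and section \ref{sec:proof} turns it into the required matrices.

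\subsection{Notation}
All matrices are real, and $\|\cdot\|$ is the Euclidean or spectral norm. The eigenvalues of $C$ are $\mu_1\le\dots\le\mu_n$. We write $[e]$ for the line spanned by $e\ne0$, $P_{\Dc}$ for the orthogonal projector onto $\Dc$, and $\oplus$ for direct sums. We identify $X$ with its column space in the Grassmannian $\Gr(n,p)$, and uniqueness and convergence are meant in this sense. A random start is drawn from the rotation-invariant probability measure on $\Gr(n,p)$.

\section{The structured quasi-Newton eigensolver}\label{sec:method}
\subsection{The subproblem}
Throughout, $N:=-B\succ0$. For a subspace $\Wc$ with basis matrix $O$, the Nystr\"om approximation is $B[\Wc]=BO(O^\top BO)^{-1}O^\top B$. It satisfies
\begin{equation}\label{eq:nys}
x^\top(B[\Wc]-B)x=\min_{w\in\Wc}\,(x-w)^\top N(x-w).
\end{equation}
Let $\Wc^k=\spn\{X^{k-1},X^k\}$ for $k\ge1$. At $k=0$ there is no earlier iterate, and we take $\Wc^0=\spn\{X^0\}$. ASQN minimizes, subject to $X^\top X=I_p$, the model
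\[
m_k(X)=\tfrac12\tr\big(X^\top(A+B[\Wc^k])X\big)+\tfrac{\tau_k}{4}\|XX^\top-X^k(X^k)^\top\|_{\mathsf F}^2
=\tfrac12\tr\big(X^\top(C+\Delta^k)X\big),
\]
where
\[
\Delta^k=B[\Wc^k]-B+\tau_k\big(I-X^k(X^k)^\top\big).
\]
By \eqref{eq:nys}, $\Delta^k\succeq0$ and $\Delta^kX^k=0$. Hence the actual reduction of $f$ is at least the reduction predicted by $m_k$. The ratio test of \cite{HJLWY} therefore accepts every step and requires $\tau_{k+1}\le\gamma\tau_k$ for a fixed $\gamma\in(0,1)$. With exact solves, ASQN is thus the iteration
\begin{equation}\label{eq:asqn}
X^{k+1}=\text{eigenvectors for the $p$ smallest eigenvalues of } C+\Delta^k .
\end{equation}
We allow every regularization sequence in
\[
\Tc=\{(\tau_k)_{k\ge0}:\ 0\le\tau_k\le\bar\tau\gamma^k\},
\]
where $\bar\tau\ge0$ is given. This set contains $\tau_k\equiv0$ and is compact in the supremum norm.

\subsection{Main result}
\begin{theorem}\label{thm:main}
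Let $p\ge2$ be even, and let $q\ge1$, $\bar\tau\ge0$ and $\gamma\in(0,1)$. There is a constant $c_*>0$, depending only on these numbers, with the following property. For every $n\ge 7p/2+q$ there are a nonempty open set $\Oc_n$ of symmetric pairs $(A,B)$ with $B\prec0$, and a set $\Gc_n\subset\Gr(n,p)$ with nonempty interior and measure at least $1-c_*^{-1}e^{-c_*n}$, such that for all $(A,B)\in\Oc_n$:
\begin{itemize}
\item[\rm(i)] $\|A\|,\|B\|,\|B^{-1}\|\le c_*^{-1}$, and $\mu_{i+1}-\mu_i\ge c_*$ for $1\le i\le p+q$.
\item[\rm(ii)] For every $X^0\in\Gc_n$ and $(\tau_k)\in\Tc$, each step \eqref{eq:asqn} is uniquely defined, and $X^k$ converges with error $O(2^{-k})$ to the invariant subspace of $C$ that belongs to $\mu_1,\dots,\mu_{p-1},\mu_{p+q}$.
\item[\rm(iii)] The conclusion of {\rm(ii)} also holds when $X^0$ consists of the $p$ lowest eigenvectors of $A$.
\end{itemize}
\end{theorem}

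The limit is a nondegenerate saddle point of $f$ on $\Gr(n,p)$ with $q$ directions of negative curvature. The smallest case is $p=2$, $q=1$, $n=8$. The next proposition shows that the probability bound is optimal up to the constant in the exponent.

\begin{proposition}\label{prop:lower}
Let $B\prec0$ and $g:=\mu_{p+1}-\mu_p>0$. The starts from which \eqref{eq:asqn} converges to the ground state for all $(\tau_k)\in\Tc$ contain a set of measure at least $e^{-c'n}$, where $c'$ depends only on $p$ and on an upper bound for $\|C\|/g$.
\end{proposition}
\begin{proof}
The model $m_k\ge f$ has the same value and gradient as $f$ at $X^k$, and $\|\Delta^k\|\le\|B\|+\bar\tau$. Comparison with a short gradient step shows that $f(X^k)-f(X^{k+1})$ is at least a fixed multiple of $\|\mathrm{grad}f(X^k)\|_{\mathsf F}^2$. So all accumulation points are stationary. Every excited state has $f\ge f_{\min}+g/2$, so every start below this level converges to the ground state.

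A start is below this level if it is spanned by unit vectors within distance $r$ of the $p$ lowest eigenvectors, where $r\in(0,1)$ depends only on $p$ and the bound for $\|C\|/g$. The unit sphere is covered by $(3/r)^n$ caps of radius $r$. Hence $p$ independent uniform unit vectors have this property with probability at least $(r/3)^{np}$.
\end{proof}

\section{Local analysis}\label{sec:local}
\subsection{The reduced iteration}
Let $M=(M_1,\dots,M_p)$ be positive semidefinite $m\times m$ matrices. A \emph{state} is a tuple $\sigma=([e_1],\dots,[e_p],\Dc)$ of $p$ lines and one subspace of $\R^m$. Suppose that each $I-M_i$ is positive definite on $\Dc$. Then the conditions
\begin{equation}\label{eq:red}
v_i\in e_i+\Dc,\qquad (I-M_i)v_i\perp\Dc,\qquad e_i^+=M_iv_i,\qquad \Dc^+=\spn\{e_i^+-e_i\}_{i\le p}
\end{equation}
determine $v_i$, $e_i^+$ and $\Dc^+$. We call $\sigma$ \emph{regular} if, in addition, all $e_i^+\ne0$ and $\dim\Dc^+=p$. In that case we put $\Phi_M(\sigma)=([e_1^+],\dots,[e_p^+],\Dc^+)$. This does not depend on the scaling of the $e_i$. For fixed $\dim\Dc$, regularity is an open condition on $(M,\sigma)$, and $\Phi_M(\sigma)$ is smooth in $(M,\sigma)$.

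\begin{definition}\label{def:trap}
An \emph{attracting cycle} is an orbit of regular states through some $\sigma_*$ such that $\Phi_M^4(\sigma_*)=\sigma_*$, the derivative $D\Phi_M^4(\sigma_*)$ has spectral radius less than one, and
\begin{equation}\label{eq:half}
\|e_i^+\|<\tfrac12\|e_i\|,\qquad i=1,\dots,p,
\end{equation}
at each state of the orbit. Its \emph{basin} consists of the states, with $\Dc$ of any dimension, whose orbits are regular and converge to the cycle. We call $M$ a \emph{trap} if it has an attracting cycle whose basin contains a state with $\Dc=\{0\}$.
\end{definition}

Choose a chart at $\sigma_*$ and a norm in which $D\Phi_M^4(\sigma_*)$ has norm less than one. A small closed ball $\Kc$ around $\sigma_*$ then has the following property.
\begin{itemize}
\item[(K)] For all $M'$ near $M$, the map $\Phi_{M'}^4$ is a contraction of $\Kc$ into a fixed smaller ball, and its four steps are regular and satisfy \eqref{eq:half}.
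\end{itemize}
So the cycle persists when $M$ is perturbed. An orbit in the basin reaches the interior of $\Kc$ in finitely many regular steps. Therefore \emph{traps form an open set}.

\subsection{From the reduced iteration to ASQN}
\begin{assumption}\label{ass}
The numbers $\lambda_1<\dots<\lambda_p$ are simple eigenvalues of $C$, not necessarily the lowest. In an orthonormal basis in which $C=\Diag(\lambda_1,\dots,\lambda_p)\oplus C_2$, the Schur complement $\Nh=N_{22}-N_{21}N_{11}^{-1}N_{12}$ satisfies $C_2+\Nh\succ\lambda_pI$.
\end{assumption}
This assumption persists for nearby pairs, and we choose the basis to depend continuously on the pair. Put
\begin{equation}\label{eq:M}
M_i=\Nh^{1/2}(C_2+\Nh-\lambda_iI)^{-1}\Nh^{1/2}\succ0 .
\end{equation}
We describe an iterate $X$ near the span of the first $p$ coordinate vectors, and a subspace $\Wc\supseteq X$, by
\[
X=\mathrm{range}\begin{pmatrix}I_p\\ \Nh^{-1/2}E\end{pmatrix},\qquad E=(e_1,\dots,e_p),\qquad
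\Dc=\{d:\ 0\oplus\Nh^{-1/2}d\in\Wc\}.
\]
Then $\Wc$ is the direct sum of $X$ and $0\oplus\Nh^{-1/2}\Dc$. If $X^{k-1}$ and $X^k$ both have this form, then $\Dc^k=\mathrm{range}(E^k-E^{k-1})$. When the columns of $E^k$ are nonzero, they and $\Dc^k$ define a state $\sigma^k$.

The columns of $E^k$ will decay at very different rates. We therefore need an approximation of the ASQN step that is accurate for each column separately.

\begin{lemma}\label{lem:step}
Let Assumption \ref{ass} hold, and let each $I-M_i$ be positive definite on $\bar\Dc$. For pairs near $(A,B)$, small $\tau$ and $E$, and $\Dc$ near $\bar\Dc$, the step \eqref{eq:asqn} is uniquely defined and has the form
\[
e_i^+=T_ie_i,\qquad i=1,\dots,p .
\]
The matrices $T_i$ are continuous functions of the pair, $\tau$, $E$ and $\Dc$. At $\tau=0$ and $E=0$, $T_i$ is the linear map $e_i\mapsto e_i^+$ of \eqref{eq:red}.
\end{lemma}
\begin{proof}
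At $\tau=0$ and $E=0$, formula \eqref{eq:nys} gives $\Delta=0\oplus\Nh^{1/2}(I-P_\Dc)\Nh^{1/2}$. The lower block of $C+\Delta-\lambda_iI$ is then
\[
\Nh^{1/2}(M_i^{-1}-P_\Dc)\Nh^{1/2}.
\]
It is positive definite, because the hypothesis says that $\|M_i^{1/2}P_\Dc\|<1$. Hence $\lambda_1,\dots,\lambda_p$ are the $p$ smallest eigenvalues of $C+\Delta$, and they are simple.

Nearby, the step is therefore unique. Its $i$th eigenpair is $(\lambda_i+\delta_i,\,u_i+y_i)$, where $u_i$ is the $i$th coordinate vector and $y_i\perp u_i$. The quantities $\delta_i$, $y_i$ and $E^+$ are continuous and vanish at $\tau=0$, $E=0$. Since $\Delta X=0$, we have $\Delta u_i=-\Delta(0\oplus\Nh^{-1/2}e_i)$. With $P_i=I-u_iu_i^\top$, the eigenvalue equation gives
\[
P_i\big(C+\Delta-(\lambda_i+\delta_i)I\big)y_i=P_i\Delta\,(0\oplus\Nh^{-1/2}e_i).
\]
The operator on the left is invertible on $u_i^\perp$. So $y_i=Y_ie_i$ with a continuous matrix $Y_i$. Since $u_i+y_i\in X^+$, we get $e_i^+=T_ie_i$ with $T_i=(-E^+,\ \Nh^{1/2})\,Y_i$.

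At $\tau=0$ and $E=0$ this is $T_i=(M_i^{-1}-P_\Dc)^{-1}(I-P_\Dc)$. For any $e$, the vector $v=M_i^{-1}T_ie$ satisfies $v=P_\Dc M_iv+(I-P_\Dc)e$. This means $v\in e+\Dc$ and $(I-M_i)v\perp\Dc$.
\end{proof}

\begin{lemma}\label{lem:capture}
Let Assumption \ref{ass} hold, let \eqref{eq:M} have an attracting cycle, and let $\bar\sigma$ lie in its basin. There is $\eta>0$ with the following property. Consider a run of \eqref{eq:asqn} for a pair within $\eta$ of $(A,B)$, with $\tau_k\to0$. Suppose that, for some $k_0$, we have $\tau_k\le\eta$ for $k\ge k_0$, $\|E^{k_0}\|\le\eta$, and $\sigma^{k_0}$ is within $\eta$ of $\bar\sigma$. Then for $k\ge k_0$ every step is unique and $\dim\Wc^{k+1}=2p$. Moreover $\|E^k\|=O(2^{-k})$, and $\sigma^k$ converges to the cycle of the perturbed pair.
\end{lemma}
\begin{proof}
Let $M'$ be the tuple \eqref{eq:M} of the perturbed pair. By Lemma \ref{lem:step}, the next state consists of the lines $[T_ie_i]$ and the subspace $\spn\{(T_i-I)e_i\}$. In these expressions each $e_i$ may be replaced by $e_i/\|e_i\|$. Hence, as $(\tau,E)\to0$, the next state and the ratios $\|e_i^+\|/\|e_i\|$ tend to those given by $\Phi_{M'}$. The convergence is uniform on compact sets of regular states and over pairs near $(A,B)$.

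For small $\eta$, the run thus follows the orbit of $\bar\sigma$ into the interior of $\Kc$ in a fixed number of steps, during which $\|E\|$ grows by a bounded factor. By (K) and induction, every further four steps return the state to $\Kc$, and each step at least halves every $\|e_i\|$. Finally $(\tau_k,E^k)\to0$, so $\sigma^{k+4}=\Phi_{M'}^4(\sigma^k)+o(1)$ along the visits to $\Kc$. Since $\Phi_{M'}^4$ is a contraction there, the states converge to the cycle.
\end{proof}

We call a run \emph{captured} if all its steps are unique, $\dim\Wc^k=2p$ for all $k\ge1$, $\|E^k\|=O(2^{-k})$, and $\sigma^k$ converges to an attracting cycle.

\begin{corollary}\label{cor:open}
Being captured is an open condition on $(A,B)$, $X^0$ and $(\tau_k)\in\Tc$.
\end{corollary}
\begin{proof}
Apply Lemma \ref{lem:capture} with $\bar\sigma$ on the cycle and $k_0$ so large that its hypotheses hold with $\eta/2$. The first $k_0$ steps depend continuously on the data, because each subproblem has a spectral gap and each $\Wc^k$ has maximal dimension.
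\end{proof}

\subsection{Adding directions and columns}
Let $M$ be a trap, and let $e_i^k$ be vectors that follow \eqref{eq:red} along its cycle. The \emph{gains} $\beta^k_{li}$ are defined by
\[
v_i^k=e_i^k+\sum_{l=1}^p\beta_{li}^k\,(e_l^k-e_l^{k-1}).
\]

\begin{lemma}\label{lem:ext}
Let $M$ be a trap on $\R^m$, and let $L_1,\dots,L_p\succeq0$ act on $\R^{m'}$.
\begin{itemize}
\item[\rm(a)] The tuple $(M_i\oplus L_i)_{i\le p}$ is a trap if all solutions of
\begin{equation}\label{eq:normal}
\xi_i^{k+1}=L_i\Big(\xi_i^k+\sum_l\beta_{li}^k(\xi_l^k-\xi_l^{k-1})\Big)
\end{equation}
satisfy $\xi_i^k/\|e_i^k\|\to0$ for every $i$.
\item[\rm(b)] There is $\delta(M)\in(0,\frac12]$, depending only on $M$, such that the following holds whenever all $\|L_i\|\le\delta(M)$. The tuple $(M_i\oplus L_i)_{i\le p}$ is a trap. If $(M'_j)_{j\le p'}$ is a trap on $\R^{m'}$, then the $p+p'$ matrices $M_i\oplus L_i$ and $0\oplus M_j'$ also form a trap.
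\end{itemize}
In each case the new cycle is the old one, or the direct sum of the two old ones.
\end{lemma}
\begin{proof}
We treat all cases together, with $p'=0$ and $\Dc'=\{0\}$ if there is no second trap. Let $\Sc_0$ be the manifold of states with lines $[e_i\oplus0]$, $[0\oplus e_j']$ and subspace $\Dc\oplus\Dc'$. Such a state is regular if its two parts are, and the parts evolve independently. This gives a cycle that satisfies \eqref{eq:half} and attracts within $\Sc_0$. It also gives a regular orbit that starts with the zero subspace and converges to this cycle. It remains to bound the other eigenvalues of $D\Phi^4$.

The range of $0\oplus M_j'$ lies in $0\oplus\R^{m'}$. Hence $\Phi^2$ maps a neighborhood of the cycle into the invariant manifold $\Sc_1\supset\Sc_0$ of states with lines $[e_i\oplus\xi_i]$, $[0\oplus e_j']$ and subspace
\[
\spn\{d_l\oplus\psi_l\}_{l\le p}+(0\oplus\Dc').
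\]
So only the restriction to $\Sc_1$ contributes nonzero eigenvalues. The coordinates transverse to $\Sc_0$ are the $\xi_i$ and the $\psi_l$, the latter taken modulo $\Dc'$. To first order in them, \eqref{eq:red} reads
\[
\xi_i^+=L_i\Pi_i\Big(\xi_i+\sum_l\beta_{li}\psi_l\Big),\qquad \psi_i^+=\xi_i^+-\xi_i .
\]
Here $\Pi_i$ is the projector along $\Dc'$ onto $((I-L_i)\Dc')^\perp$. The transverse eigenvalues lie in the open unit disk if $\hat\xi_i^k:=\xi_i^k/\|e_i^k\|\to0$ for all solutions. For $p'=0$ we have $\Pi_i=I$, which proves (a).

If $\|L_i\|\le\frac12$, then $\|\Pi_i\|\le\sqrt2$, because $\Pi_i$ is orthogonal for the inner product given by $I-L_i$. In the variables $\hat\xi_i^k$, the absolute values of the scalar coefficients are periodic in $k$ and depend only on $M$. Thus
\[
\max_i\|\hat\xi_i^{k+1}\|\le c(M)\,\max_i\|L_i\|\cdot\max_i\max\{\|\hat\xi_i^k\|,\|\hat\xi_i^{k-1}\|\},
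\]
and (b) follows.
\end{proof}

\section{A trap with two columns}\label{sec:cycle}
By \eqref{eq:M}, $C_2-\lambda_pI$ is congruent to $M_p^{-1}-I$. So an eigenvalue of $M_p$ above one corresponds to an eigenvalue of $C$ that lies below $\lambda_p$ and has been skipped. Without memory the reduced step would be $e_p^+=M_pe_p$, which amplifies that direction. With memory we have the following.

\begin{proposition}\label{prop:cycle}
For every $\delta\in(0,\frac14]$ there is a trap $(M_1,M_2)$ on $\R^3$ with $0\prec M_1\prec M_2\prec\delta I$, such that $(M_1\oplus0_q,\ M_2\oplus5I_q)$ is a trap for every $q\ge1$.
\end{proposition}

The rest of this section is the proof. Condition \eqref{eq:half} is automatic. Indeed, $M_i\prec\frac14I$ gives $\frac34\|v_i\|^2\le v_i^\top(I-M_i)v_i\le\|e_i\|^2$, and so $\|e_i^+\|\le\|e_i\|/\sqrt{12}$.

\subsection{A recurrence for the normal vector}
Given positive definite $3\times3$ matrices $J,G_1,G_2$, put
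\[
F_i=J+G_i,\qquad M_i=I-J^{1/2}F_i^{-1}J^{1/2}.
\]
Then $0\prec M_i\prec I$ and $\|M_i\|\le\|G_i\|\,\|J^{-1}\|$. Also $G_1\prec G_2$ implies $M_1\prec M_2$.

We multiply all vectors in \eqref{eq:red} by $J^{1/2}$ and keep their names. In these variables $e_i^+=G_iF_i^{-1}v_i$, and the orthogonality condition is $F_i^{-1}v_i\perp\Dc$. If $\Dc=\ell^\perp$ is a plane and $e_i=G_iz$, then
\begin{equation}\label{eq:plane}
v_i=\frac{\ell^\top G_iz}{\ell^\top F_i\ell}F_i\ell,\qquad
e_i^+=\frac{\ell^\top G_iz}{\ell^\top F_i\ell}G_i\ell,\qquad
e_i-e_i^+=Q_i(\ell)z,
\end{equation}
where $Q_i(\ell)=G_i-G_i\ell\ell^\top G_i/(\ell^\top F_i\ell)$. So $\Phi_M$ maps every regular state with $\dim\Dc=2$ into the four-dimensional manifold of states $([G_1\ell_{k-1}],[G_2\ell_{k-1}],\ell_k^\perp)$. Such a state is regular if $\ell_k^\top G_i\ell_{k-1}\ne0$ for $i=1,2$ and the two vectors $Q_i(\ell_k)\ell_{k-1}$ are independent. The next normal $\ell_{k+1}$ is orthogonal to these two vectors, that is,
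\begin{equation}\label{eq:rec}
(\ell_{k+1}^\top G_i\ell_{k-1})(\ell_k^\top F_i\ell_k)=(\ell_{k+1}^\top G_i\ell_k)(\ell_k^\top G_i\ell_{k-1}),\qquad i=1,2 .
\end{equation}
The nonzero eigenvalues of $D\Phi_M^4$ at a cycle can therefore be computed from \eqref{eq:rec}.

\subsection{The cycle}
The construction has a large parameter $t$ and two small parameters $\kappa$ and $\epsilon>0$. They are fixed in the order $t,\kappa,\epsilon$. Define sequences of period two by
\[
\rho_0=8t,\qquad\rho_1=2t,\qquad g_k=\frac{\rho_{k+1}}{1+\rho_{k+1}},\qquad h_k=\rho_k-t,\qquad j_k=\rho_k-g_k,
\]
and let
\[
G_2=\begin{pmatrix}1&0&0\\0&g_0&0\\0&0&g_1\end{pmatrix},\qquad
F_2=\begin{pmatrix}1+t&0&0\\0&7t&2t\\0&2t&t\end{pmatrix},\qquad
G_1=\epsilon\begin{pmatrix}1&0&0\\0&c_0&\kappa\\0&\kappa&c_1\end{pmatrix}.
\]
Put $J=F_2-G_2$. The matrix $J/t$ has a positive definite limit as $t\to\infty$. So $J\succ0$ and $M_2\prec\delta I$ for large $t$. The numbers $c_k$, also of period two, are defined by
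\begin{equation}\label{eq:c}
1-c_{k+1}=\frac{\epsilon(1-\kappa^2)}{j_k+\epsilon(1+c_k)} .
\end{equation}
By the implicit function theorem they are analytic in $(\kappa,\epsilon)$ near $(0,0)$, and $c_k=1$ when $\epsilon=0$. For small $\kappa$ and $\epsilon$ we have $0\prec G_1\prec G_2$.

Let $x_k=(\cos\frac{k\pi}2,\sin\frac{k\pi}2)$ and $\lb_k=(1,x_k)$. Then
\begin{gather*}
\lb_{k+1}^\top G_2\lb_k=1,\qquad \lb_{k+1}^\top G_2\lb_{k-1}=\frac1{1+\rho_k},\qquad \lb_k^\top F_2\lb_k=1+\rho_k,\qquad \lb_k^\top J\lb_k=j_k,\\
\lb_{k+1}^\top G_1\lb_k=\epsilon(1+(-1)^k\kappa),\qquad \lb_{k+1}^\top G_1\lb_{k-1}=\epsilon(1-c_{k+1}),\qquad \lb_k^\top G_1\lb_k=\epsilon(1+c_k).
\end{gather*}
Together with \eqref{eq:c}, this shows that $(\lb_k)$ is a solution of \eqref{eq:rec} of period four.

The matrices $\epsilon^{-1}G_1$ and $\epsilon^{-1}Q_1(\ell)$ extend continuously to $(\kappa,\epsilon)=(0,0)$, where they equal $I$. The vector $Q_2(\lb_k)\lb_{k-1}=G_2\lb_{k-1}-G_2\lb_k/(1+\rho_k)$ is not orthogonal to $(0,x_k)$, whereas $\lb_{k-1}$ is. Hence the cycle is regular for small $(\kappa,\epsilon)$.

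\subsection{Reaching the cycle from an empty memory}
Write $Q_i=Q_i(\lb_1)$ and define the cross products
\[
z_1=J\lb_1\times\epsilon^{-1}Q_1\lb_2,\qquad z_2=J\lb_1\times Q_2\lb_2 .
\]
Start from $e_i^0=F_iz_i$ and $\Dc^0=\{0\}$. Then $e_i^1=G_iz_i$ and $\Dc^1=\spn\{Jz_1,Jz_2\}$. We claim that
\begin{itemize}
\item[(a)] $z_1$ and $z_2$ are independent;
\item[(b)] $\lb_1^\top G_iz_i\ne0$ for $i=1,2$;
\item[(c)] $Q_1z_1$ and $Q_2z_2$ are independent.
\end{itemize}
Given the claim, $\Dc^1=\lb_1^\perp$, and \eqref{eq:plane} gives $[e_i^2]=[G_i\lb_1]$ and $\Dc^2=\lb_2^\perp$. So two regular steps lead exactly onto the cycle.

After dividing $G_1$ and $Q_1$ by $\epsilon$, it suffices to check the claim at $(\kappa,\epsilon)=(0,0)$. There
\[
J\lb_1=(t,\,2t,\,t-g_1),\qquad Q_2\lb_2=\Big(g_0,\,-g_0,\,-\frac{g_1}{1+2t}\Big).
\]
Thus $z_2\ne0$, and $z_1$ is a nonzero multiple of $z=(1,1,-\phi)$, where $\phi=3t/(t-g_1)>3$. Since $z^\top Q_2\lb_2\ne0$, (a) holds. As $t\to\infty$, both lines $[z_i]$ tend to $[(1,1,-3)]$ and $G_2\to I$. This gives (b) for large $t$. If (c) failed, then $Q_2^{-1}z$ would be a multiple of $z_2$, and hence orthogonal to $J\lb_1$. But
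\[
Q_2^{-1}=G_2^{-1}+\frac{\lb_1\lb_1^\top}{j_1},\qquad G_2^{-1}=I+\Diag\Big(0,\frac1{2t},\frac1{8t}\Big),
\]
so $\lb_1^\top JQ_2^{-1}z=(1-\frac38)+(1-\phi)<0$. This proves the claim.

\subsection{The cycle attracts}
Write $\ell_k=\big(1,\ (1+a_k)x_k+b_kx_{k+1}\big)$. To first order in $(a,b)$,
\begin{align*}
\ell_{k+1}^\top G_2\ell_k&=1+g_{k+1}b_k-g_kb_{k+1},\\
\ell_{k+1}^\top G_2\ell_{k-1}&=\big(1-\rho_k(a_{k+1}+a_{k-1})\big)/(1+\rho_k),\\
\ell_k^\top F_2\ell_k&=1+\rho_k+2h_ka_k+4t(-1)^kb_k .
\end{align*}
So the linearization of \eqref{eq:rec} for $i=2$ is
\begin{equation}\label{eq:L2}
\rho_k(a_{k+1}+a_{k-1})-g_k(b_{k+1}-b_{k-1})=\frac{2h_ka_k+4t(-1)^kb_k}{1+\rho_k}.
\end{equation}
For $i=1$, put $K=G_1/\epsilon$ and write \eqref{eq:rec} as
\[
\ell_{k+1}^\top K\ell_{k-1}=\epsilon\,\frac{(\ell_{k+1}^\top K\ell_k)(\ell_k^\top K\ell_{k-1})}{\ell_k^\top(J+\epsilon K)\ell_k}.
\]
Its linearization is
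\begin{equation}\label{eq:L1}
c_{k+1}(a_{k+1}+a_{k-1})-(-1)^k\kappa(b_{k+1}+b_{k-1})=\epsilon\Psi_k .
\end{equation}
Here $\Psi_k$ is a linear form whose coefficients have period two in $k$ and are analytic in $(\kappa,\epsilon)$. At $(\kappa,\epsilon)=(0,0)$,
\begin{equation}\label{eq:Psi}
\Psi_k=\frac{b_{k+1}-b_{k-1}}{j_k}+\frac{2(h_k-g_k)a_k+4t(-1)^kb_k}{j_k^2}.
\end{equation}
For all small $(\kappa,\epsilon)$, including $\epsilon=0$, equations \eqref{eq:L2} and \eqref{eq:L1} determine $(a_{k+1},b_{k+1})$. Two consecutive steps define a $4\times4$ matrix $\mathcal M(\kappa,\epsilon)$, analytic in its arguments, and the derivative over the full cycle is $\mathcal M^2$. We must place the four eigenvalues of $\mathcal M$ in the open unit disk.

\medskip\noindent\emph{The first two eigenvalues.}
Let $\epsilon=0$. By \eqref{eq:L1}, the solutions with $a_k=-(-1)^k\kappa b_k$ for all $k$ form an invariant plane. On it, \eqref{eq:L2} becomes
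\[
\big(g_k-(-1)^k\kappa\rho_k\big)b_{k+1}=\big(g_k+(-1)^k\kappa\rho_k\big)b_{k-1}-(-1)^k\,\frac{4t-2\kappa h_k}{1+\rho_k}\,b_k .
\]
At $\kappa=0$ the two-step map has determinant $1$ and trace
\[
2-\frac{16t^2}{g_0g_1(1+\rho_0)(1+\rho_1)}=2-\frac{16t^2}{\rho_0\rho_1}=1 .
\]
Its eigenvalues are $e^{\pm\mathrm i\pi/3}$. For small $\kappa$ they remain complex conjugates, and their product is
\[
\frac{(g_0+\kappa\rho_0)(g_1-\kappa\rho_1)}{(g_0-\kappa\rho_0)(g_1+\kappa\rho_1)}
=1+2\kappa\Big(\frac{\rho_0}{g_0}-\frac{\rho_1}{g_1}\Big)+O(\kappa^2).
\]
Since $\rho_0>\rho_1$ and $g_0<g_1$, both lie in the open unit disk for small $\kappa<0$. Once such a $\kappa$ is fixed, they stay there for small $\epsilon$.

\medskip\noindent\emph{The other two eigenvalues.}
We look for solutions with $(a_{k+2},b_{k+2})=\zeta(a_k,b_k)$ and $\zeta=-1+\epsilon\chi$. Then $a_{k+1}+a_{k-1}=\epsilon\chi a_{k-1}$, and likewise for $b$. Divide \eqref{eq:L1} by $\epsilon$. For $k=0,1$ we obtain four linear equations in $(a_0,b_0,a_1,b_1)$. Their determinant is analytic in $(\chi,\kappa,\epsilon)$ for bounded $\chi$ and small $(\kappa,\epsilon)$, including $\epsilon=0$.

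At $(\kappa,\epsilon)=(0,0)$ we have $a_{-1}=-a_1$ and $b_{-1}=-b_1$, and the equations are equivalent to
\begin{align}
g_k(1+\rho_k)\,b_{k-1}&=h_ka_k+2t(-1)^kb_k,\label{eq:s1}\\
\tfrac12j_k^2\,\chi\,a_{k-1}&=-w_kb_{k-1}-g_ka_k,\qquad w_k=j_k-g_k(1+\rho_k)=\frac{\rho_k}{1+\rho_{k+1}}-2g_k .\label{eq:s2}
\end{align}
To get \eqref{eq:s2} we substituted \eqref{eq:s1} into \eqref{eq:Psi}. As $t\to\infty$, we have $w_0\to2$ and $w_1\to-\frac74$. After division by $t$, equations \eqref{eq:s1} tend to
\[
-8b_1=7a_0+2b_0,\qquad 2b_0=a_1-2b_1,
\]
with solution $b_0=(7a_0+4a_1)/6$ and $b_1=-(7a_0+a_1)/6$. For large $t$ we can therefore eliminate $b$, and \eqref{eq:s2} becomes
\[
\chi\begin{pmatrix}a_0\\a_1\end{pmatrix}
=\begin{pmatrix}2/j_1^2&0\\0&2/j_0^2\end{pmatrix}W_t\begin{pmatrix}a_0\\a_1\end{pmatrix},
\qquad \lim_{t\to\infty}W_t=\begin{pmatrix}49/24&1/6\\10/3&1/3\end{pmatrix}.
\]
The limit has positive entries and determinant $\frac18$. So for large fixed $t$ the matrix on the right has positive entries and positive determinant, and hence two distinct positive eigenvalues.

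These are simple zeros of the determinant, so they persist for small $(\kappa,\epsilon)$. For $\epsilon>0$ they give two distinct eigenvalues $\zeta=-1+\epsilon\chi\in(-1,0)$ of $\mathcal M$. All four eigenvalues now lie in the open unit disk, and $(M_1,M_2)$ is a trap.

\subsection{The memory cancels the unstable directions}
Let $\beta_k=\beta_{22}^k$. At step $k$ of the cycle, scale the second column so that $e_2^k=G_2\lb_{k-1}$. By \eqref{eq:plane},
\[
\frac{F_2\lb_k}{1+\rho_k}=v_2^k=(1+\beta_k)G_2\lb_{k-1}-\beta_ke_2^{k-1}+\beta'\,\epsilon^{-1}Q_1(\lb_{k-1})\lb_{k-2}
\]
for some $\beta'$, where $e_2^{k-1}$ is a multiple of $G_2\lb_{k-2}$. The two vectors that span $\Dc^k$ here remain independent at $(\kappa,\epsilon)=(0,0)$, so $\beta_k$ extends continuously to that point. There the last vector is $\lb_{k-2}$. Taking the inner product with $(0,x_{k-1})$ gives
\[
\frac{(-1)^{k-1}2t}{1+\rho_k}=(1+\beta_k)\,g_{k-1},\qquad\text{so}\qquad
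\beta_k=\begin{cases}-5/4,&k\text{ even},\\0,&k\text{ odd}.\end{cases}
\]
Now take $L_1=0$ and $L_2=5I_q$ in \eqref{eq:normal}. After two steps the terms with $\xi_1$ vanish, and
\[
\xi_2^{k+1}=5\big(\xi_2^k+\beta_k(\xi_2^k-\xi_2^{k-1})\big).
\]
With the limiting gains and $k$ odd, we find
\[
\xi_2^{k+1}=5\xi_2^k,\qquad \xi_2^{k+2}=5\big(5-\tfrac54\cdot4\big)\xi_2^k=0,\qquad \xi_2^{k+3}=0 .
\]
So the two-step matrix of this recurrence is nilpotent at $(\kappa,\epsilon)=(0,0)$. For small $(\kappa,\epsilon)$ its spectral radius is less than $\varrho:=((1+\rho_0)(1+\rho_1))^{-1}$. On the other hand $e_2^{k+4}=\varrho^2e_2^k$ by \eqref{eq:plane}. Hence $\xi_2^k/\|e_2^k\|\to0$, and Lemma \ref{lem:ext}(a) completes the proof of Proposition \ref{prop:cycle}.\qed

\section{Convergence to an excited state}\label{sec:proof}
This section proves Theorem \ref{thm:main}.

\subsection{Even block sizes}
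\begin{lemma}\label{lem:even}
Let $p\ge2$ be even, $q\ge1$ and $m=3p/2+q$. There are numbers $\lambda_1<\dots<\lambda_p=0$ and symmetric $m\times m$ matrices $C_2$ and $\Nh\succ0$, with $C_2+\Nh\succ0$, such that \eqref{eq:M} is a trap. The matrix $C_2$ has $q$ simple eigenvalues in $(\lambda_{p-1},0)$, and its other eigenvalues are positive.
\end{lemma}
\begin{proof}
We construct traps of the form $M_i=(\Gamma-\lambda_iS)^{-1}$ with $\Gamma,S\succ0$. Such a tuple equals \eqref{eq:M} for
\[
\Nh=S^{-1},\qquad C_2=S^{-1/2}(\Gamma-I)S^{-1/2}.
\]

Let $p=2$. Take the trap on $\R^{3+q}$ from Proposition \ref{prop:cycle}, and replace the block $0_q$ by $\Diag(\nu_1,\dots,\nu_q)$ with small distinct $\nu_l>0$. The result $(M_1,M_2)$ is still a trap, and $0\prec M_1\prec M_2$. Put $\lambda_1=-1$, $\lambda_2=0$, $\Gamma=M_2^{-1}$ and $S=M_1^{-1}-M_2^{-1}$. Then $C_2$ is positive definite on $\R^3$. On $\R^q$ its eigenvalues are the distinct numbers $-4\nu_l/(5-\nu_l)\in(-1,0)$.

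Suppose that $M$ has been constructed for $p$ columns. Proposition \ref{prop:cycle} gives a trap $(M_1',M_2')$ on $\R^3$ with $0\prec M_1'\prec M_2'\prec\delta(M)I$. By Lemma \ref{lem:ext}(b),
\begin{equation}\label{eq:glue}
\big(0\oplus M_1',\ \ 0\oplus M_2',\ \ M_1\oplus M_2',\ \dots,\ M_p\oplus M_2'\big)
\end{equation}
is a trap. For large $R$, put
\[
S'=R^{-2}\big((M_1')^{-1}-(M_2')^{-1}\big),\qquad \Gamma'=(M_2')^{-1}-RS' .
\]
Evaluate $(\Gamma\oplus\Gamma'-\lambda\,S\oplus S')^{-1}$ at $\lambda=-R^2-R,\ -R,\ \lambda_1,\dots,\lambda_p$. As $R\to\infty$, this tuple tends to \eqref{eq:glue}, so it is a trap for large $R$. Also $\Gamma'\succ I$ for large $R$, so the new block of $C_2$ is positive definite. This proves the statement for $p+2$.
\end{proof}

\subsection{The matrices}
Take the data of Lemma \ref{lem:even}, with trap $M$, and let $([\bar e_1],\dots,[\bar e_p],\{0\})$ be a state in the basin. Fix
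\[
\omega\ge1/\delta(M),\qquad 0<\alpha<\min\{\omega,\ \lambda_{\min}(C_2+\Nh)\}.
\]
Let $Z$ be the $m\times p$ matrix with columns $-(C_2+\Nh-(\lambda_i+\alpha)I)\Nh^{-1/2}\bar e_i$. For $n=p+m+r$ with $r\ge p$, and a small parameter $s\ge0$, define
\[
C=\Diag(\lambda_1,\dots,\lambda_p)\oplus C_2\oplus\omega I_r,\qquad
B_s=-\left[\begin{pmatrix}\alpha I_p&sZ^\top\\ sZ&\Nh+s^2\alpha^{-1}ZZ^\top\end{pmatrix}\oplus I_r\right],
\]
and $A_s=C-B_s$. We record three facts.

First, the $p+q$ lowest eigenvalues of $C$ are simple, and $\lambda_1,\dots,\lambda_p$ are $\mu_1,\dots,\mu_{p-1},\mu_{p+q}$.

Second, $B_s\prec0$, and the Schur complement of $-B_s$ is $\Nh\oplus I_r$ for every $s$. So Assumption \ref{ass} holds, with reduced matrices $M_i\oplus(\omega+1-\lambda_i)^{-1}I_r$. By Lemma \ref{lem:ext}(b), the cycle of $M$ is attracting for these matrices, for every $r$.

Third, $A_s=A_s^{\mathrm c}\oplus(\omega+1)I_r$, where $A_s^{\mathrm c}$ does not depend on $r$. At $s=0$, the $p$ lowest eigenvalues of $A_s^{\mathrm c}$ are the $\lambda_i+\alpha$. They are simple and less than $\omega$. For small $s$, let $X_s$ be the corresponding invariant subspace of $A_s$. By first-order perturbation theory and the choice of $Z$, the coordinates of $X_s$ are
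\begin{equation}\label{eq:Es}
e_i=\big(s\bar e_i+O(s^2)\big)\oplus0 .
\end{equation}

\subsection{Two captured runs}
Let $r=p$ and $\tau_k\equiv0$. We consider two starts for $(A_s,B_s)$ with small $s>0$.

The first start is $X^0=X_s$. By \eqref{eq:Es}, as $s\to0$ we have $E^0\to0$, and $\sigma^0$ tends to $\bar\sigma=([\bar e_i\oplus0]_{i\le p},\{0\})$. This state lies in the basin.

The second start is the span of the last $p$ coordinate vectors. Then $A_s+B_s[\Wc^0]=A_s^{\mathrm c}\oplus\omega I_p$. So the first step is unique, $X^1=X_s$, and $\dim\Wc^1=2p$. As $s\to0$, the state $\sigma^1$ tends to $\bar\sigma'=([\bar e_i\oplus0]_{i\le p},\ 0\oplus\R^p)$. At $\bar\sigma'$, the conditions \eqref{eq:red} give $v_i=\bar e_i\oplus0$. Hence $\bar\sigma'$ is regular and has the same image as $\bar\sigma$, so it also lies in the basin.

We apply Lemma \ref{lem:capture} at the pair $(A_0,B_0)$ to $\bar\sigma$ and to $\bar\sigma'$. It yields an $s>0$ for which both runs are captured, and we fix this $s$. By Corollary \ref{cor:open}, there are $\theta,\tau_*>0$ such that the runs from
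\begin{equation}\label{eq:starts}
X^0=X_s\qquad\text{and from}\qquad X^0=\mathrm{range}\begin{pmatrix}V\\I_p\end{pmatrix},\quad\|V\|\le\theta,
\end{equation}
are captured for all sequences in the compact set $\Tc_*=\{(\tau_k)\in\Tc:\ \sup_k\tau_k\le\tau_*\}$. None of $s,\theta,\tau_*$ depends on $n$.

\subsection{Random starts in large dimension}
Now let $r\ge p$ be arbitrary, and put
\[
\Gc_n=\Big\{\mathrm{range}\begin{pmatrix}V\\U\end{pmatrix}:\ V\in\R^{(p+m)\times p},\ \|V\|\le\theta,\ \ U\in\R^{r\times p},\ U^\top U=I_p\Big\}.
\]
This set is compact and has nonempty interior. For a start in $\Gc_n$, let $\Vc=\R^{p+m}\oplus\mathrm{range}(U)$. For the start $X_s$, define $\Vc$ with any $U$. The subspace $\Vc$ is invariant under $A_s$ and $B_s$, and on it they are a copy of the pair with $r=p$.

As long as $\Wc^k\subset\Vc$, the matrix $C+\Delta^k$ is the direct sum of the corresponding matrix for $r=p$ and of $(\omega+1+\tau_k)I$ on $\Vc^\perp$. Since $C+\Delta^k\preceq A_s+\tau_kI$, its $p$ lowest eigenvalues are less than $\omega+\tau_k$. Their eigenvectors therefore lie in $\Vc$. By induction, the run is a copy of one of the runs \eqref{eq:starts}. The cycle is attracting in dimension $n$ as well, so the run is captured for every sequence in $\Tc_*$.

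The set $(\Gc_n\cup\{X_s\})\times\Tc_*$ is compact. By Corollary \ref{cor:open}, all these runs remain captured for the pairs in an open neighborhood $\Oc_n$ of $(A_s,B_s)$, and so do the runs from starts near $X_s$. The span of the $p$ lowest eigenvectors of $A$ is continuous near $A_s$. After shrinking $\Oc_n$, we obtain (ii) and (iii) for sequences in $\Tc_*$.

Multiplying $(A,B)$ by a constant has the same effect on \eqref{eq:asqn} as dividing all $\tau_k$ by that constant. We multiply $\Oc_n$ by $\max\{1,\bar\tau/\tau_*\}$, which gives (ii) and (iii) for all of $\Tc$. Up to multiplicities, the spectra of $A_s$, $B_s$ and $C$ do not depend on $n$. So (i) holds once $\Oc_n$ is small enough.

It remains to bound the measure of $\Gc_n$. A random start is the range of a standard Gaussian matrix with blocks $\Omega_1\in\R^{(p+m)\times p}$ and $\Omega_2\in\R^{r\times p}$. It lies in $\Gc_n$ if $\|\Omega_1\|\le\theta\sqrt r/2$ and the smallest singular value of $\Omega_2$ is at least $\sqrt r/2$. For a standard Gaussian $l\times p$ matrix with $l\ge p$ and any $u>0$, all singular values lie within $\sqrt p+u$ of $\sqrt l$, except with probability at most $2e^{-u^2/2}$ \cite[Theorem II.13]{DS}. Since $p$, $m$ and $\theta$ are fixed, both conditions hold with probability at least $1-c_*^{-1}e^{-c_*n}$ for a suitable $c_*>0$. This proves Theorem \ref{thm:main}.\qed

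\section{Conclusion}
For even block sizes, the convergence of ASQN to stationary points cannot be strengthened to convergence to a global minimizer. Negative definiteness of $B$, exact subproblem solves, generic data, a fixed spectral gap and a random start are not enough, even when all are assumed together. In our examples, one extra block of memory lowers the success probability of adaptive compression from one to $e^{-\Theta(n)}$. The failing runs converge linearly, so a stopping test based on the residual accepts their output.

These are worst-case statements in exact arithmetic. Our constants come from continuity arguments, and we do not claim that the failure is common in electronic structure calculations. We leave open the case of odd block sizes, in particular $p=1$, and the case of longer memories $\spn\{X^{k-h},\dots,X^k\}$ with $h\ge2$.

\begin{thebibliography}{99}
\bibitem{Ak} H.~Akaike, \emph{On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method}, Ann. Inst. Statist. Math., 11 (1959), pp.~1--16.
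\bibitem{DS} K.~R. Davidson and S.~J. Szarek, \emph{Local operator theory, random matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces, Vol.~I, North-Holland, 2001, pp.~317--366.
\bibitem{DH} H.~De Sterck and Y.~He, \emph{Linear asymptotic convergence of Anderson acceleration: fixed-point analysis}, SIAM J. Matrix Anal. Appl., 43 (2022), pp.~1755--1783.
\bibitem{HJLWY} J.~Hu, B.~Jiang, L.~Lin, Z.~Wen, and Y.~Yuan, \emph{Structured quasi-Newton methods for optimization with orthogonality constraints}, arXiv:1809.00452, 2018.
\bibitem{Lee} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht, \emph{First-order methods almost always avoid saddle points}, arXiv:1710.07406, 2017.
\bibitem{Lin} L.~Lin, \emph{Adaptively compressed exchange operator}, J. Chem. Theory Comput., 12 (2016), pp.~2242--2249.
\bibitem{LL} L.~Lin and M.~Lindsey, \emph{Convergence of adaptive compression methods for Hartree-Fock-like equations}, Comm. Pure Appl. Math., 72 (2019), pp.~451--499. Numbering as in arXiv:1703.05441.
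\bibitem{MB} A.-A. Mu\c{s}at and N.~Boumal, \emph{Gradient descent avoids strict saddles with a simple line-search method too}, arXiv:2507.13804, 2025.
\bibitem{OW} M.~O'Neill and S.~J. Wright, \emph{Behavior of accelerated gradient methods near critical points of nonconvex functions}, arXiv:1706.07993, 2017.
\bibitem{Py} K.~Pyragas, \emph{Continuous control of chaos by self-controlling feedback}, Phys. Lett. A, 170 (1992), pp.~421--428.
\bibitem{SS} H.~G. Schuster and M.~B. Stemmler, \emph{Control of chaos by oscillating feedback}, Phys. Rev. E, 56 (1997), pp.~6410--6417.
\bibitem{Us} T.~Ushio, \emph{Limitation of delayed feedback control in nonlinear discrete-time systems}, IEEE Trans. Circuits Syst. I, 43 (1996), pp.~815--816.
\end{thebibliography}
\end{document}
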